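# Estimation of cascade neural encoding models with unknown nonlinearity and spike history from isolated spikes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cascade models describe a neuron by a few linear filters followed by a nonlinear, history-dependent spiking stage. We study how to estimate the filters without modeling that stage, when the stimulus contains an observed, additive component of Gaussian white noise. We assume that the cell is stationary and ergodic, that its rate is differentiable, grows at most exponentially and depends on the present output of all the filters, and that the filters are independent under convolution. The nonlinearity, spike-history effects, delayed adaptation, and all inputs independent of the noise are otherwise arbitrary. We prove that the second moments of the noise preceding isolated spikes always determine the filters up to causal mixing. If the time courses lie in a known finite-dimensional space of finite duration, and there are more channels than filters, the mixing can be undone for almost every filter bank. Two eigenvector computations then give the span of the true filters with error of order $\sqrt{P/T}$, for $P$ channels and recording time $T$, with a constant depending on the cell. This order is optimal.

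## 1. Introduction

A basic task of sensory neuroscience is to find the few features of a high-dimensional stimulus that control a cell's firing. In a cascade model these features are linear filters. We would like an estimator of the filters that is consistent, avoids local maxima, and does not require us to know how the filter outputs are turned into spikes.

Paninski (2004) showed how far concave likelihoods go toward this goal. The log-likelihood is concave, even with spike-history terms, when the nonlinearity is convex and log-concave. This condition permits only one filter and a monotone nonlinearity. He also proved that the estimate survives a wrong choice of nonlinearity, provided that spiking is Poisson, the stimulus is elliptically symmetric, and the spike-triggered average (STA) is nonzero.

The spike-triggered covariance (STC; de Ruyter van Steveninck and Bialek 1988) allows several filters. However, it misses them for some nonlinearities (Paninski 2003), and reverse correlation is biased by spike history (Pillow and Simoncelli 2003). Agüera y Arcas and Fairhall (2003) therefore proposed using only *isolated* spikes, those preceded by a silence. They found that the silence itself distorts the covariance, and they separated the two contributions numerically for an integrate-and-fire cell.

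We show that this distortion makes the covariance complete: it prevents any filter from being missed. The stimulus must contain observed white noise, and the cell must satisfy the condition of section 2. There are three main results.

- For every such cell, the second moments of the noise before isolated spikes determine the filters up to causal mixing (theorem 1).
- Their spatial subspace is recovered by an eigenvector computation, from a recording of length linear in the number of channels (theorem 2).
- Within a finite temporal basis, almost every bank with more channels than filters is recovered without history bias, at the optimal order in $P$ and $T$ (theorem 3).

## 2. The model and the isolated-spike covariance

The stimulus is $x(t)=z(t)+\sigma w(t)\in\mathbb R^P$, with $\sigma>0$. Here $w=\dot W$ is standard Gaussian white noise, known to the experimenter, and $z$ is a background such as a natural movie. The cell has $m$ filters $k_1,\dots,k_m$. They are the rows of an $m\times P$ matrix function $K(a)$ of the lag $a\ge0$, which is square integrable and of bounded variation. Put

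$$u(t)=\int_0^\infty K(a)\,w(t-a)\,da .$$

Let $\omega$ collect $z$ and any hidden inputs, and assume that $\omega$ is independent of $w$. Given $\omega$ and $w$, spikes occur with conditional intensity

$$\lambda(t)=f_t(u,H),$$

where $H$ is the spike history before $t$. The unknown functional $f_t$ may depend on $\omega$, so it absorbs both $\sigma$ and the filtered background.

Let $\mathcal F_t$ be generated by $\omega$ and by the noise and spikes up to time $t$. The *spatial subspace* $U\subset\mathbb R^P$ is the smallest subspace containing the rows of $K(a)$ for almost every $a$. We assume that the whole system is stationary and ergodic, that the noise after $t$ is independent of $\mathcal F_t$, and that the noise orthogonal to $U$ is independent of everything else.

Fix $0<\delta<\tau$. Let $I_t$ indicate that there is no spike in $[t-\delta,t)$, and call a spike at $t$ isolated if $I_t=1$.

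**Condition.**

*(C1) For some $\theta>0$, $f_t(u,H)$ depends on $u$ only through $u(t)$ and through the path of $u$ up to the later of $t-\theta$ and the last spike.*

*(C2) Hold $\mathcal F_{-\tau}$ fixed. Continue $u$ over $[-\tau,0]$ by any continuous path, and $H$ by any finite set of spikes. For $-\tau<t\le0$, $f_t$ is continuously differentiable in $u$ for the supremum norm $\|u\|$ on this interval, and*

$$f_t+\|Df_t\|\le\Lambda:=Ae^{c\|u\|}.$$

*Here $c$ is a constant, and $A\ge1$ is $\mathcal F_{-\tau}$-measurable with all moments finite.*

*(C3) Let $\nabla_t\in\mathbb R^m$ be the gradient of $f_t$ in the present value $u(t)$. Then $\Gamma=E[I_0\nabla_0\nabla_0^{\mathsf T}]$ is positive definite.*

*(C4) Some $m\times m$ minor $\Delta$ of $K$, computed with convolution as the product, is nonzero in $L^2[0,\tau]$. The restriction of $K$ to $[0,\tau]$ has spatial subspace $U$.*

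Part (C1) permits any dependence on past spikes, and any adaptation to $u$ that acts with a positive delay. The delay need not be known. Part (C3) says that no combination of the filter outputs is superfluous. If $E[\nabla_0\nabla_0^{\mathsf T}]$ is positive definite, it holds for all small $\delta$.

Part (C4) is what we mean by independence under convolution. It holds for all large $\tau$ exactly when the Laplace transform of $K$ has rank $m$ somewhere. In particular it holds for any single nonzero filter once $\tau$ is large.

For $\phi\in L^2([0,\tau];\mathbb R^P)$ let $\xi(\phi)=\int_0^\tau\phi(a)\cdot w(-a)\,da$. Define the bounded operator $M$ by

$$(\phi',M\phi)=E\Big[I_0\lambda(0)\big\{\xi(\phi)\xi(\phi')-(\phi,\phi')\big\}\Big].\tag{1}$$

Thus $M$ is the rate of isolated spikes times the change in the second moment of the noise preceding them. It is computed from their STA and STC.

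## 3. Completeness of the covariance

Let $\mathcal A$ be the commutative algebra of finite signed measures on $[0,\tau]$, with convolution truncated to $[0,\tau]$. Its unit is the point mass $\iota$ at zero. The *causal mixtures* of the filters are the functions on $[0,\tau]$ in

$$\mathcal M(K)=\Big\{\sum_{j=1}^m\mu_j*k_j:\ \mu_j\in\mathcal A\Big\}.$$

**Theorem 1.** *Under (C1)–(C4), the range of $M$ lies in $\mathcal M(K)$. Moreover, there are $\phi_1,\dots,\phi_m$ such that the matrix $R$ with rows $M\phi_i$ satisfies*

$$R=\alpha*K,\qquad K=\alpha^{-1}*R\quad\text{on }[0,\tau],$$

*for an invertible $m\times m$ matrix $\alpha$ over $\mathcal A$. In particular, $M$ determines $\mathcal M(K)$ and $U$.*

The first assertion extends the usual Gaussian argument (Bussgang 1952, Li 1992). The second is the main point. An isolated spike carries the weight $\lambda(0)\exp(-\int_{-\delta}^0\lambda)$. Differentiating each factor once produces the square of a gradient, which cannot average to zero. The proof separates this term from all the others.

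We use two standard facts.

*Titchmarsh's theorem* (Titchmarsh 1926) states that $\inf\operatorname{supp}(\mu*\mu')=\inf\operatorname{supp}\mu+\inf\operatorname{supp}\mu'$ for nonzero locally finite signed measures on $[0,\infty)$. The version for measures follows from that for functions by integration.

*Gaussian integration by parts* states that $E[\xi(\phi)\Phi]=E[\partial_\phi\Phi]$. Here $\partial_\phi$ is the derivative at $\eta=0$ under the shift $w(-a)\mapsto w(-a)+\eta\phi(a)$. It suffices that $\Phi$ and its derivative have a square-integrable bound over $|\eta|\le1$. The identity also holds conditionally on $\mathcal F_{-\tau}$. All our bounds will be polynomials in $\Lambda$ and Gaussian variables. These have all moments, since $\|u\|$ has Gaussian tails.

**Proof.** Let $a_0=\inf\operatorname{supp}\Delta<\tau$ and $\epsilon=\min(\delta,\theta,\tau-a_0)$.

*Step 1: differentiating the rate of isolated spikes.* Fix $\mathcal F_{-\tau}$. The density that the spikes in $(-\tau,0)$ are exactly $H=\{t_1<\dots<t_n\}$ is

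$$p(H;u)=\prod_{i=1}^n f_{t_i}(u,H)\,\exp\Big(-\int_{-\tau}^0f_t(u,H)\,dt\Big)$$

(Daley and Vere-Jones 2003). Write $\int dH$ for the sum over $n\ge0$ of the integrals over ordered times in $(-\tau,-\delta)$. Then

$$G(u):=\int p(H;u)f_0(u,H)\,dH=E[I_0\lambda(0)\mid\mathcal F_{-\tau},w].$$

The $n$th term and its derivative are bounded by $(n+2)(1+\tau)\Lambda^{n+2}\tau^n/n!$. We may therefore differentiate termwise:

$$DG=\int\Big[p\,Df_0-pf_0\int_{-\tau}^0Df_t\,dt+f_0\sum_ip^{(i)}Df_{t_i}\Big]dH.\tag{2}$$

Here $p^{(i)}$ is $p$ with the factor $f_{t_i}$ deleted. Represent $DG$ by an $\mathbb R^m$-valued measure $\nu$ on lags, so that $DG\,\psi=\int\psi(-s)\cdot\nu(ds)$.

We have $\int p\,dH\le1$. For fixed $t_i$, the function $p^{(i)}$ is the density of the remaining spikes when a spike is inserted at $t_i$. Hence $\int\sum_ip^{(i)}dH\le\tau$, and the total variation of $\nu$ is at most $\Lambda+2\tau\Lambda^2$.

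Suppose that $\psi$ vanishes up to time $-\epsilon$. All the spikes of $H$ precede $-\delta$, so (C1) gives

$$Df_t\,\psi=\nabla_t\cdot\psi(t)\qquad(t\le0).\tag{3}$$

Thus only the first term of (2) has mass at lag zero, and $\nu(\{0\})=E[I_0\nabla_0\mid\mathcal F_{-\tau},w]$.

*Step 2: the range of $M$.* Shifting the noise by $\phi'$ shifts $u(-s)$ by $\int_s^\tau K(a-s)\phi'(a)\,da$. Integration by parts in (1) gives

$$(\phi',M\phi)=E[\xi(\phi)\,\partial_{\phi'}G]=\int_0^\tau\phi'(a)\cdot\int_{[0,a]}K(a-s)^{\mathsf T}\mu_\phi(ds)\,da,$$

where $\mu_\phi=E[\xi(\phi)\nu]$. In row notation,

$$M\phi=\mu_\phi^{\mathsf T}*K,\qquad\mu_\phi(\{0\})=E[\xi(\phi)I_0\nabla_0].\tag{4}$$

This proves the first assertion. The same calculation applies if the expectation in (1) is conditioned on $\mathcal F_{-\tau}$.

*Step 3: the masses at lag zero.* We claim that

$$\{\mu_\phi(\{0\}):\phi\in L^2\}=\operatorname{range}\Gamma.\tag{5}$$

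Both sides are subspaces of $\mathbb R^m$. If $\Gamma v=0$, then $I_0\,v\cdot\nabla_0=0$ almost surely, so $v$ is orthogonal to the left side. Conversely, let $v$ be orthogonal to the left side. Then $E[\xi(\phi)G_v]=0$ for every $\phi$, where

$$G_v=\int p(H;u)\,(v\cdot\nabla_0)(u,H)\,dH.$$

Let $K'$ be the square submatrix of $K$ with determinant $\Delta$, and let $\operatorname{adj}K'$ be its adjugate under convolution (equal to $\iota$ if $m=1$). Take a scalar function of time $\chi\in L^2$ supported in $[-a_0-\epsilon,0]$. In the channels of $K'$, shift the noise up to time zero by $\chi*(\operatorname{adj}K')v$. This shift is supported in $[-\tau,0]$. It changes $u$ by $\psi v$, where

$$\psi=\Delta*\chi$$

is continuous and vanishes up to time $-\epsilon$.

Suppose also that $\psi(0)=0$. By (C1), the shift changes neither $\nabla_0$ nor any factor $f_{t_i}$ in $G_v$. Only the exponential in $p$ changes. Integration by parts and (3) give

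$$\int_0^\epsilon\psi(-s)\beta(s)\,ds=0,\qquad\beta(s):=E\big[I_0(v\cdot\nabla_0)(v\cdot\nabla_{-s})\big].$$

The linear functional $\chi\mapsto\int_0^\epsilon\psi(-s)\beta(s)\,ds$ therefore vanishes on the kernel of $\chi\mapsto\psi(0)$. So it equals $c\,\psi(0)$ for some constant $c$. Since $\psi(-s)=\int\Delta(a-s)\chi(-a)\,da$ and $\chi$ is arbitrary,

$$(c\,\iota-\beta1_{[0,\epsilon]})*\Delta=0\quad\text{almost everywhere on }[0,a_0+\epsilon].$$

Titchmarsh's theorem now shows that $\beta=0$ almost everywhere on $(0,\epsilon)$.

The process $\nabla_t$ is continuous in mean square. Indeed, stationarity gives $E|\nabla_{-s}-\nabla_0|^2=E\int_0^1|\nabla_{t-s}-\nabla_t|^2dt$. This tends to zero by continuity of translation in $L^2$ and dominated convergence. Hence

$$v^{\mathsf T}\Gamma v=\lim_{s\downarrow0}\beta(s)=0,$$

which proves (5).

*Step 4: inversion.* By (C3) and (5), choose $\phi_i$ so that $\mu_{\phi_i}(\{0\})$ is the $i$th coordinate vector. Then $R=\alpha*K$ with $\alpha=\iota\,\mathrm{Id}+\alpha'$ and $\alpha'(\{0\})=0$. The norm $\int e^{-\kappa s}|\alpha'|(ds)$ is submultiplicative, and it is less than one for large $\kappa$. The Neumann series therefore inverts $\alpha$. □

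## 4. Examples

Let $f\ge0$ be continuously differentiable, with $f$ and its gradient growing at most exponentially, and let the filtered background be bounded. The following models satisfy (C1) and (C2).

- Poisson cascades with any number of filters, including energy and saturating models.
- The same rates multiplied by a bounded recovery function (Berry and Meister 1998).
- Generalized linear models with an absolute refractory period and a bounded post-spike filter of finite duration. We set the rate to zero on histories that violate refractoriness.
- The integrate-and-fire model of Paninski (2004, section 7), under the same two restrictions. Here $K$ is the stimulus filter convolved with $e^{-ga}$, where $g$ is the leak. The noise contributes $\sigma[u(t)-e^{-g(t-t^*)}u(t^*)]$ to the voltage, with $t^*$ the last spike.

If the cell has an absolute refractory period longer than $\delta$, every spike is isolated. This gives a statement about the classical estimators.

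**Corollary.** *Suppose that (C1)–(C4) hold with $\delta$ shorter than the cell's absolute refractory period. Then the ordinary STA and STC of the noise together determine $\mathcal M(K)$ and $U$.*

The corresponding statement for Poisson cells is false, even with higher moments. Among $n+2$ independent smooth bump functions, some nonzero combination $h$ is orthogonal, under the Gaussian law, to all polynomials of degree at most $n$. Scale it so that $|h|\le1$. A Poisson cell with a unit-norm filter and rate $2+h(u(t))$ then has the same spike-triggered moments through order $n$ as the raw noise. By theorem 1, keeping only its isolated spikes makes it visible at second order.

## 5. Sampling properties

To display the dependence on dimension, fix a cell with $r=\dim U$ channels. Embed it in $P\ge r$ channels by driving it with $Q^{\mathsf T}w$, where the unknown $P\times r$ matrix $Q$ has orthonormal columns. We take $m$ and $r$ as known, and $T$ as a multiple of $\tau$. The distance between two subspaces is the operator norm of the difference of their orthogonal projections.

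White noise has no point values, so we integrate it. For $a,b\in[0,\tau]$, put $X_t(a)=W(t)-W(t-a)$ and

$$\hat C(a,b)=\frac1T\sum_{\text{isolated }t_i\in(0,T]}\big[X_{t_i}(a)X_{t_i}(b)^{\mathsf T}-\min(a,b)\,\mathrm{Id}\big].\tag{6}$$

Its expectation $C$ is continuous and satisfies

$$C(\cdot,b)e=1*M(e1_{[0,b]})\qquad(e\in\mathbb R^P),\tag{7}$$

where $1*$ denotes integration from zero. Let $\hat U$ be spanned by the top $r$ eigenvectors of the $P\times P$ matrix $\iint\hat C\hat C^{\mathsf T}\,da\,db$.

**Theorem 2.** *Assume (C1)–(C4). For each $\eta>0$ there is a constant $c$ such that*

$$\operatorname{dist}(\hat U,U)\le c\sqrt{P/T}$$

*with probability at least $1-\eta$. The constant depends on $\eta,\delta,\tau$ and the $r$-channel cell, but not on $P$, $Q$ or $T$.*

**Proof.** Distances are at most one, so we may assume that $T/P$ exceeds any fixed constant. For a matrix kernel $F$, write $\|F\|_*^2=\iint\|F(a,b)\|_{\rm op}^2\,da\,db$.

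Let $B_j$ be the part of the sum in (6) coming from $((j-1)\tau,j\tau]$. Put

$$\bar B_j=E[B_j\mid\mathcal F_{(j-2)\tau}],\qquad\bar C=T^{-1}\sum_j\bar B_j.$$

The even terms $B_j-\bar B_j$ are martingale differences, and so are the odd terms. A block contains at most $1+\tau/\delta$ isolated spikes. Hence, for unit vectors $e,e'$,

$$|e^{\mathsf T}B_j(a,b)e'|\le(1+\tau/\delta)\big(\rho_j(e)\rho_j(e')+\tau\big),$$

where $\rho_j(e)$ is the range of the Brownian motion $e\cdot W$ over $[(j-2)\tau,j\tau]$. The right side is independent of $\mathcal F_{(j-2)\tau}$. It is subexponential, with a constant depending only on $\delta$ and $\tau$.

Bernstein's inequality (Vershynin 2018), applied with conditional moment generating functions, gives

$$\Big|\sum_je^{\mathsf T}(B_j-\bar B_j)(a,b)e'\Big|\le c\big(\sqrt{Ty}+y\big)$$

outside an event of probability $4e^{-y}$. Take a union bound over two $1/4$-nets of the unit sphere, each of size at most $9^P$. Integrating the tail, and then integrating over $a$ and $b$, yields

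$$E\|\hat C-\bar C\|_*^2\le cP/T\qquad(T\ge P).\tag{8}$$

The noise orthogonal to $U$ is independent of the cell. Therefore $\bar C=Q\bar C_rQ^{\mathsf T}$, where the subscript $r$ refers to the $r$-channel cell. The mean ergodic theorem gives $\hat C_r\to C_r$. Together with (8) for $P=r$, this shows that

$$\|\bar C_r-C_r\|_*\to0\quad\text{in probability}.\tag{9}$$

This convergence involves neither $P$ nor $Q$.

Regard a kernel $F$ as the operator $h\mapsto\iint F(a,b)h(a,b)\,da\,db$ into $\mathbb R^P$. Its norm is at most $\|F\|_*$, and $\hat U$ is the top left singular space of $\hat C$.

The operator $C$ has range exactly $U$. Indeed, if $e^{\mathsf T}C=0$, then (7) and the density of step functions give $e\cdot M\phi=0$ for all $\phi$. Theorem 1 then gives $Ke=0$ on $[0,\tau]$, so $e\perp U$.

Let $s>0$ be the $r$th singular value of $C$. By (8) and (9), that of $\hat C$ exceeds $s/2$ with probability at least $1-\eta/2$ once $T/P$ is large. The range of $\bar C$ lies in $U$, so on this event

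$$\operatorname{dist}(\hat U,U)\le(2/s)\|\hat C-\bar C\|_*.$$

Markov's inequality and (8) finish the proof. □

No mixing rate is needed. Slow fluctuations of the cell affect the size of $\bar C$ but cannot move its range outside $U$.

## 6. Recovering the time courses

Some causal mixing is unavoidable if the filters are unrestricted. Let $\mu$ be an $m\times m$ matrix measure supported in $[\theta,\infty)$, with total variation less than one, and put $\tilde K=K+\mu*K$. By a Neumann series, $u(t)$ equals the output $\tilde u(t)$ of $\tilde K$ plus a linear functional of $\tilde u$ up to time $t-\theta$. The same cell is therefore a cascade in the sense of (C1) with filters $\tilde K$, and no data can distinguish the two descriptions.

In practice filters are expanded in a temporal basis, and this usually removes the ambiguity. Let $B$ be a known $L$-dimensional space of functions of bounded variation supported in $[0,\ell]$. Let $B^P$ be the space of filters whose channels all lie in $B$. Write $c_0\wedge\dots\wedge c_m$ for the vector of maximal minors, computed under convolution, of the matrix with rows $c_0,\dots,c_m$.

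Call a bank $K$ with rows in $B^P$ *rigid* if $k_1\wedge\dots\wedge k_m\ne0$ and the only solutions $k\in B^P$ of

$$k\wedge k_1\wedge\dots\wedge k_m=0\tag{10}$$

are the real linear combinations of $k_1,\dots,k_m$. For $m=1$, equation (10) is the cross-relation used in blind channel identification (Xu *et al* 1995). Rigidity is an analogue of Forney's (1975) minimality for polynomial bases.

**Proposition 1.** *For every such $B$ and every $P>m$, all filter banks outside a proper algebraic subset of $(B^P)^m$ are rigid.*

**Proof.** The linear map in (10) has rank at most $PL-m$, with equality exactly when $K$ is rigid. Its matrix entries are polynomials in $K$, so one rigid example suffices.

Identify functions with their Laplace transforms, which are entire, and let $\operatorname{ord}$ be the order of vanishing at zero. Choose nonzero $b,b'\in B$ of least and greatest order, respectively. Any element of $B$ of order at least $\operatorname{ord}b'$ is a real multiple of $b'$, since otherwise subtraction would produce a greater order.

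Take $k_j=b\,e_j+b'e_{j+1}$, with $e_j$ the coordinate vectors. The first minor is $b^m\ne0$. If $k=(c_1,\dots,c_P)$ solves (10), then $k=\sum_j\gamma_jk_j$ with meromorphic coefficients, so

$$c_1=\gamma_1b,\qquad c_j=\gamma_{j-1}b'+\gamma_jb\quad(2\le j\le m),\qquad c_{m+1}=\gamma_mb'.$$

Read forward, these equations give $\operatorname{ord}\gamma_j\ge0$ for every $j$, because $b$ has least order. The last equation then makes $\gamma_m$ constant. Next, $\gamma_{m-1}b'=c_m-\gamma_mb$ lies in $B$ and has order at least $\operatorname{ord}b'$, so $\gamma_{m-1}$ is constant. Continuing backward shows that all the $\gamma_j$ are constant. □

We now define the estimator. For an $r\times r$ kernel $F$ and $k\in B^r$, put

$$q_F(k)=\sum_{i_1,\dots,i_m=1}^r\int_{[0,\tau]^m}\big\|k\wedge F(\cdot,b_1)e_{i_1}\wedge\dots\wedge F(\cdot,b_m)e_{i_m}\big\|_{L^2[0,\tau]}^2\,db.$$

This is a quadratic form in $rL$ variables. Let the columns of $\hat Q$ be an orthonormal basis of $\hat U$, and take $F=\hat Q^{\mathsf T}\hat C\hat Q$. Compute the $m$ lowest eigenvectors of $q_F$ for the $L^2$ inner product, and map them into $B^P$ by $\hat Q$. Their span $\hat V$ does not depend on the choice of basis. It estimates $V=\operatorname{span}(k_1,\dots,k_m)$, which is all that can be asked when the nonlinearity is unknown.

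**Theorem 3.** *Assume (C1)–(C3), that $K$ is rigid, and that $\tau\ge(m+1)\ell$. For each $\eta>0$ there is a constant $c$ such that*

$$\operatorname{dist}(\hat V,V)\le c\sqrt{P/T}$$

*with probability at least $1-\eta$. The constant depends on $\eta,\delta,\tau,B$ and the $r$-channel cell, but not on $P$, $Q$ or $T$.*

**Proof.** Rigidity and the choice of $\tau$ imply (C4). We first work with the $r$-channel cell, whose filter span we call $V_r$.

By the conditional form of (4), almost every column $\bar C_r(\cdot,b)e_i$ lies in the $L^2$ closure of $\mathcal M(K)$. Any $m+1$ elements of $\mathcal M(K)$ have zero wedge, because they are combinations of $m$ rows over a commutative algebra. The wedge is continuous, so the same holds in the closure. Thus $q_{\bar C_r}$ vanishes on $V_r$, almost surely and for every $T$.

Conversely, suppose that $q_{C_r}(k)=0$. By (7), continuity and multilinearity,

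$$k\wedge(1*M\phi_1)\wedge\dots\wedge(1*M\phi_m)=0\quad\text{on }[0,\tau]$$

for all $\phi_i$. Choose the $\phi_i$ of theorem 1. Integration is injective and $\det\alpha$ is invertible, so (10) holds on $[0,\tau]$. Its left side is supported in $[0,(m+1)\ell]$, so it holds everywhere. Rigidity gives $k\in V_r$. Hence the $(m+1)$th smallest eigenvalue $\gamma$ of $q_{C_r}$ is positive. (If $rL=m$, the result follows directly from theorem 2.)

The map $F\mapsto q_F$ is a continuous polynomial, so it is Lipschitz on bounded sets for $\|\cdot\|_*$. By (9), with probability tending to one, $q_{\bar C_r}$ has kernel exactly $V_r$ and spectral gap at least $\gamma/2$.

Choose the basis $\hat Q$ so that $\|\hat Q-Q\|\le2\operatorname{dist}(\hat U,U)$. By theorem 2, (8) and (9), when $T/P$ is large enough,

$$\|\hat Q^{\mathsf T}\hat C\hat Q-\bar C_r\|_*\le c\sqrt{P/T}$$

with probability at least $1-\eta/2$. The two quadratic forms then differ by the same order. A symmetric perturbation moves an eigenspace by at most a constant times its norm divided by the gap (Davis and Kahan 1970). Mapping back with $\hat Q$ instead of $Q$ adds an error of the same order. For smaller $T/P$ the bound is trivial. □

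The leak in the integrate-and-fire example need not be known. Suppose that $K=e^{-g\,\cdot}*K_0$ with $K_0$ rigid. Then $\mathcal M(K)\subset\mathcal M(K_0)$. By Titchmarsh's theorem, (C4) holds, and (10) has the same solutions on $[0,\tau]$ for $K$ as for $K_0$. The proof above therefore recovers the span of $K_0$, with the same estimator and rate.

The order $\sqrt{P/T}$ cannot be improved even when there is no history dependence and the nonlinearity is known.

**Proposition 2.** *Consider a Poisson cell with rate $f(u(t))$, where $f$ is Lipschitz and bounded below by a positive constant. Suppose that only $Q$ is unknown. There is $c>0$ such that, for all large $P$ and all $T\ge P$, every estimator of $U$ or of $V$ has error at least $c\sqrt{P/T}$ with probability at least $1/2$ for some $Q$.*

**Proof.** Fix $Q$, with first column $q$. Choose $\exp(c_1P)$ unit vectors $e\perp U$ whose pairwise inner products are at most $1/2$ in absolute value. For each, replace $q$ by $q\cos\zeta+e\sin\zeta$, with $\zeta$ small. The resulting spaces $U$ are pairwise at distance at least $c_2\zeta$. So are the spaces $V$, since some filter has a nonzero first channel.

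The Kullback–Leibler divergence between two of these experiments is at most

$$E\int_0^T\frac{(\lambda-\lambda')^2}{\lambda'}\,dt\le c_3T\zeta^2.$$

By Fano's inequality (Tsybakov 2009), any test among them errs with average probability at least $1-(c_3T\zeta^2+\log2)/(c_1P)$. Take $\zeta$ to be a small multiple of $\sqrt{P/T}$. □

## 7. Extension to coupled populations

A cell's triggered moments also contain the filters of neighbors that see the same noise. Identity (5) separates these from the cell's own filters.

Let $K$ be the pooled filter bank of $J$ recorded cells, and assume (C4). Suppose that each rate satisfies (C1) and (C2), and depends on the other cells' spikes only up to time $t-\theta$. In (C1), the last spike is the cell's own. In (C2), all the spike trains may be continued arbitrarily. Define $M_j$ and $\Gamma_j$ using the spikes of cell $j$ alone, and suppose that $\sum_j\Gamma_j$ is positive definite. The cell's own filters are

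$$V_j=\{v^{\mathsf T}K:v\in\operatorname{range}\Gamma_j\}.$$

**Proposition 3.** *If $K$ is rigid and $\tau\ge(m+1)\ell$, then $M_1,\dots,M_J$ determine every $V_j$.*

**Proof.** We may take $\theta<\tau$. In the proof of theorem 1, replace $p$ by the joint density of the spikes of cell $j$ on $(-\tau,0)$ and of the other cells on $(-\tau,-\theta]$. The bound on $\nu$ becomes $\Lambda+2J\tau\Lambda^2$. The new factors do not involve $u$ after time $-\epsilon$, so (4) and (5) hold for $M_j$ and $\Gamma_j$.

The ranges of the $\Gamma_j$ span $\mathbb R^m$. By step 4, the ranges of the $M_j$ therefore generate $\mathcal M(K)$, and rigidity determines $V$.

Choose any basis of $V$ as the rows of $K$. If $\mu^{\mathsf T}*K=0$ on $[0,\tau]$, multiplying by the adjugate gives $\mu*\Delta=0$ there. Titchmarsh's theorem then gives $\mu(\{0\})=0$. Each element of the range of $M_j$ thus determines its mass at lag zero. By (5), these masses fill the range of $\Gamma_j$. □

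This proposition concerns identification only; we do not give a rate.

## 8. Discussion

Under (C1)–(C4), no choice of nonlinearity or spike-history dependence can hide a filter from the second moments of isolated spikes. For rigid filter banks, these moments also give a consistent, rate-optimal estimator that involves no search.

Concave likelihood methods (Paninski 2004, Paninski *et al* 2004) need no added noise, but they assume a form for the spiking mechanism. Information maximization (Sharpee *et al* 2004) leaves the nonlinearity free, but it requires a nonconvex search. The consistency results for the STA and STC (Paninski 2003) assume that the relevant moments are nonzero. Theorem 1 proves the corresponding fact for isolated spikes.

The result also contrasts with the theory of independent stimulus presentations. There, for every $n$, some smooth bounded nonlinearity forces efficient statistical-query algorithms to use order $P^{n/2}$ samples (Damian *et al* 2024; see Damian *et al* 2025 for several filters). Theorem 2 gives linear dependence on $P$ for the same nonlinearities in a continuous recording. The idea that dependent samples can remove computational barriers appears in Bshouty *et al* (2005) and Gaitonde *et al* (2025). The gradient outer product underlies the query algorithm of Diakonikolas *et al* (2024). Here it is supplied by the probability of silence, which remains informative under feedback and absolute refractoriness.

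Several cases remain outside the theory. We do not treat hard thresholds, filters that are dependent under convolution, or hidden inputs that carry the noise through further filters. For a single space–time separable filter with $L>1$, we recover the spatial profile but not the time course. Finally, our constants depend on the cell and may be large when the noise is weak or $\delta$ is poorly chosen. Their size for real neurons remains to be measured.
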